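# A critical exponent for Bayesian parameter estimation at the onset of chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the parameter of the logistic map can be learned when its true value is the Feigenbaum point. The orbit starts at $1/2$ and is observed through log-normal noise of any fixed, known variance. For a continuous positive prior, the posterior root mean squared error is of exact order $n^{-\kappa}$, where $\kappa\in(0.64,0.67)$ is a universal constant of period doubling. This is faster than the parametric rate and slower than the Fisher information suggests, and it is locally minimax. We also find the scaling limit of the likelihood on the non-chaotic side and in the periodic windows, and deduce that the posterior is not asymptotically Gaussian.

## 1 Introduction

Particle filters for static parameters are usually judged against the behavior expected of the exact posterior. After $n$ observations it should be nearly Gaussian, with a width of order $n^{-1/2}$ given by the Fisher information. Carmier, Kyrgyzov and Cournède [1] use this benchmark to compare resampling strategies for the regularized particle filter. One of their test cases is the logistic map. Their strategies work well at a periodic parameter, and they report that inference is difficult beyond the threshold of chaos $a_c=3.5699\ldots$ The purpose of this paper is to find out what the benchmark becomes at the threshold itself. We shall show that the exponent $1/2$, the Fisher width and the Gaussian shape all fail there.

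We work with the logistic model of [1]. This is a hidden Markov model with a deterministic transition, one unknown parameter and the known initial state $1/2$. That initial state is the critical point of the map, so the hidden signal is exactly the orbit which renormalization theory describes.

Inference for noisily observed deterministic systems has a long history [2, 3], reviewed in [4]. Precision better than $n^{-1/2}$ was studied by Hung [5] and by Horbelt and Timmer [6], partly through simulations. We are not aware of an earlier rate of estimation at $a_c$. The constant $\beta\approx10.48$ behind our exponent is known in physics, where it governs mean square band widths and power spectra near $a_c$ [7–9]. In particular, $1/\kappa\approx1.525$ is the noise power exponent of Huberman and Zisook [7]. We use the coding of the orbit by two contractions and its thermodynamic formalism [10, 11], and the standard passage from tests to posterior bounds [12]. The main additional ingredient is a linear statistic whose bias is small for all parameters near $a_c$, whether periodic or chaotic.

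The paper is organized as follows. Section 2 presents the model and the question. Section 3 gives the exact rate and the number of observations needed to decide on which side of $a_c$ the parameter lies. Section 4 describes the shape of the posterior, and section 5 concludes. Two technical proofs are deferred to appendices.

## 2 Inference for the logistic map

The states and observations are
$$
x_0=\tfrac12,\qquad x_{j+1}=a\,x_j(1-x_j),\qquad y_j=x_je^{\sigma\varepsilon_j},
$$
where the $\varepsilon_j$ are independent standard Gaussian variables and $\sigma>0$ is known. The prior density $\pi_0$ is continuous and positive on a compact interval $\mathcal A\subset(1,4)$ with $a_c$ in its interior. For $a\in\mathcal A$, the states stay in a fixed compact subset of $(0,1)$.

Write $m_j(a)=\log x_j(a)$ and $z_j=\log y_j$, and let $\mathbb P_a$ be the law of the data. Set
$$
\mathcal D_n(a)=\sum_{j=1}^n\big(m_j(a)-m_j(a_c)\big)^2,\qquad J_n(a)=\frac1{\sigma^2}\sum_{j=1}^n m_j'(a)^2 .
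$$
Thus $J_n$ is the Fisher information. The posterior is $\pi_n\propto L_n\pi_0$, with likelihood ratio
$$
L_n(a)=\exp\Big\{\frac1{\sigma^2}\sum_{j=1}^n\big(m_j(a)-m_j(a_c)\big)\big(z_j-m_j(a_c)\big)-\frac{\mathcal D_n(a)}{2\sigma^2}\Big\}.\tag{1}
$$

Positive constants $c,C$ may depend on $\sigma$, $\mathcal A$ and $\pi_0$. We write $X\asymp Y$ when $X/Y$ and $Y/X$ are bounded, and $X\asymp_{\mathbb P}Y$ when they are bounded in probability.

### 2.1 A preliminary estimator

Consider
$$
\tilde a_n=\frac{\sum_{j=1}^{n-1}e^{-\sigma^2/2}y_{j+1}}{\sum_{j=1}^{n-1}\big(e^{-\sigma^2/2}y_j-e^{-2\sigma^2}y_j^2\big)} .
$$
The ratio of the expectations of the two sums is $a$, and the denominator has expectation at least $cn$. Each sum has independent terms with uniformly bounded sixth moments. Markov's inequality therefore gives, for every fixed $\eta>0$,
$$
\sup_{a\in\mathcal A}\mathbb P_a\big(|\tilde a_n-a|>\eta\big)\le C_\eta n^{-3}.\tag{2}
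$$

### 2.2 Problem statement

As in [1], we measure accuracy at the true value $a^*$ by
$$
\mathrm{RMSE}_n=\Big(\int(a-a^*)^2\,\pi_n(a)\,da\Big)^{1/2}.
$$
We seek its order of magnitude when $a^*=a_c$. A Taylor expansion of the likelihood cannot provide it. Every neighborhood of $a_c$ contains infinitely many bifurcations on the left, and on the right it contains orbits which depend on $a$ with exponential sensitivity.

## 3 Theoretical results at the Feigenbaum point

### 3.1 Renormalization framework

The substitution $x=\frac12+\frac{a-2}4\xi$ turns the logistic map into $F_a(\xi)=1-\frac{a(a-2)}4\xi^2$. Define
$$
\mathcal RF(\xi)=\lambda^{-1}F(F(\lambda\xi)),\quad\lambda=F(1),\qquad F_{l,a}=\mathcal R^lF_a .
$$
We use the following published facts. Here $\|\cdot\|_\Omega$ is the supremum norm on a suitable complex neighborhood $\Omega$ of $[-1,1]$.

**(R1) The fixed point** [13, 14]. The operator $\mathcal R$ has an even analytic fixed point
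$$
g(\xi)=1-1.5276\,\xi^2+0.1048\,\xi^4+0.0267\,\xi^6-\cdots,
$$
with $g''<0$ on $[-1,1]$ and $g(1)=-1/\alpha$, where $\alpha=2.5029\ldots$ It is hyperbolic, with a single unstable eigenvalue $\delta=4.6692\ldots$ Its local unstable manifold is an analytic curve $g_\tau$ with $g_0=g$, $\mathcal Rg_\tau=g_{\delta\tau}$ and $e:=\partial_\tau g_\tau|_{\tau=0}\ne0$. The numerical values come with rigorous enclosures.

**(R2) Convergence and transversality** [15, 16]. The logistic family crosses the stable manifold of $g$ transversally at $a_c$. We use this in its usual quantitative form (see also [17]). There are $r,\chi>0$, $\theta<1$ and $l_0$ such that, for $l\ge l_0$ and complex $a$ with $|a-a_c|\le4r\delta^{-l}$, the map $F_{l,a}$ is holomorphic in $(a,\xi)$ and
$$
\|F_{l,a_c}-g\|_\Omega\le C\theta^l,\qquad\|F_{l,a}-F_{l,a_c}\|_\Omega\le C\delta^l|a-a_c| .
$$
Moreover $F_{l,a_l(\tau)}\to g_\tau$ uniformly for small complex $\tau$, where
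$$
a_l(\tau)=a_c+\frac{\tau}{\chi\delta^l}.
$$

**(R3) The cascade** [15]. The scale of $\tau$ can be fixed so that, for large $i$ and $-\delta^{-i}<\tau<-\delta^{-i-1}$, the orbit of $0$ under $g_\tau$ converges to a linearly attracting cycle of minimal period $2^i$. The superstable logistic parameters $\bar a_k<a_c$ of period $2^k$ satisfy $a_c-\bar a_k\asymp\delta^{-k}$.

Put $r_k=r\delta^{-k}$, with $r$ small. For real $|a-a_c|\le r_k$ and $l\le k$, the map $F=F_{l,a}$ preserves $[-1,1]$, has $F'<0$ on $(0,1]$, and satisfies $-1<\lambda<0<F(\lambda)$. It defines two maps of $[-1,1]$ into itself,
$$
\psi_{l,0}(\xi)=\lambda\xi,\qquad\psi_{l,1}(\xi)=\big(F|_{[0,1]}\big)^{-1}(\lambda\xi).
$$
Both have nonvanishing derivative, and $\psi_{l,1}(1)=1$. The critical orbits $\xi^l_t(a)=F_{l,a}^t(0)$ at successive levels are related by
$$
\xi^l_{2t-i}=\psi_{l,i}\big(\xi^{l+1}_t\big),\qquad i\in\{0,1\},\ t\ge1.\tag{3}
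$$
Let $M_k(a,\xi)\in\mathbb R^{2^k}$ be the vector with coordinates
$$
M_{k,w}(a,\xi)=\log\Big(\tfrac12+\tfrac{a-2}4\,\psi_{0,w_0}\circ\cdots\circ\psi_{k-1,w_{k-1}}(\xi)\Big),\qquad w\in\{0,1\}^k .
$$
Iterating (3) shows that, up to a fixed ordering of coordinates,
$$
\big(m_j(a)\big)_{2^k(t-1)<j\le2^kt}=M_k\big(a,\xi^k_t(a)\big).\tag{4}
$$
We call this vector block $t$ of level $k$. The first block is $M_k(a,1)$.

Let $\psi_0,\psi_1$ be the two maps associated with $g$, and $\psi_w$ their composition along a word $w$. Differentiating $\mathcal Rg=g$ twice at $0$ gives $g'(1)=-\alpha$. By concavity,
$$
|\psi_0'|=\alpha^{-1},\qquad\alpha^{-2}=\psi_1'(1)\le\psi_1'\le(\alpha-1)^{-1}<1 .
$$
The Ruelle–Perron–Frobenius theorem [18] thus applies to
$$
\mathcal LH=(\psi_0')^2\,H\circ\psi_0+(\psi_1')^2\,H\circ\psi_1 .
$$
Denote its leading eigenvalue by $2/\beta$ and set $Z_k=(2/\beta)^k$. The theorem states that $Z_k^{-1}\mathcal L^k1$ converges uniformly to a positive function $h$, and that $Z_k^{-1}\mathcal L^kH$ converges uniformly to a multiple of $h$ for every continuous $H$.

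**Definition 1 (Critical exponents).**
$$
\kappa=\frac{\log\delta}{\log\beta},\qquad\gamma=\log_2\frac{2\delta^2}{\beta}.
$$

Both contractions preserve $[-1/\alpha,1]$. On this interval $\psi_1\ge g(1/\alpha)>3/4$, and $g'(3/4)<-2$, so that $\psi_1'<1/5$. Hence $\alpha^{-2}+\alpha^{-4}\le2/\beta\le\alpha^{-2}+1/25$, which gives
$$
10<\beta<10.81,\qquad0.64<\kappa<0.67,\qquad\gamma>2 .
$$
The numerical value $\beta\approx10.48$ yields $\kappa\approx0.656$ and $\gamma\approx2.057$. Our arguments rest on the inequalities
$$
\max\{\alpha,\sqrt\beta\}<\delta<\alpha^2 .
$$

### 3.2 Information asymptotics

We first describe how a block depends on its two arguments. Vector norms are Euclidean.

**Lemma 1.** *If $r$ is small enough, the following hold uniformly for $0\le l\le k$, real $|a-a_c|\le r_k$ and $\xi,\xi'\in[-1,1]$:*

- *(a) $\|M_k(a,\xi)-M_k(a,\xi')\|\asymp Z_k^{1/2}|\xi-\xi'|$;*
- *(b) $\|\partial_a^iM_k(a,\xi)\|\le C\delta^{ik}Z_k^{1/2}$ for $i=1,2$;*
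- *(c) $|\xi^l_t(a)-1|\le C\alpha^{-2(k-l)}$ whenever $t\equiv1\pmod{2^{k-l}}$.*

The proof is in Appendix A. We next show that the bound on the first derivative is attained. Put $v_j=m_j'(a_c)$ and $V_k=\sum_{j\le2^k}v_j^2$.

**Lemma 2.** *We have $V_k\asymp\delta^{2k}Z_k$.*

*Proof.* The upper bound is Lemma 1(b) at $\xi=1$.

For the lower bound, let $\eta_t=g^t(0)$, $u_t=\partial_\tau g_\tau^t(0)|_{\tau=0}$ and $\lambda=-1/\alpha$. We claim that $(u_t)$ is unbounded. Differentiating $g_\tau^{2t}(0)=g_\tau(1)\,g_{\delta\tau}^t(0)$ gives
$$
u_{2t}+b\eta_{2t}=\lambda\delta\,(u_t+b\eta_t),\qquad b=\frac{e(1)}{\lambda(\delta-1)} .
$$
Since $|\lambda\delta|>1$, boundedness would force $u_t=-b\eta_t$ for all $t\ge1$. As $u_1=0$ and $\eta_1=1$, all $u_t$ would vanish. Then $e(\eta_t)=u_{t+1}-g'(\eta_t)u_t=0$. The points $\eta_{2^i}=\lambda^i$ accumulate at $0$, so $e=0$, contrary to (R1).

By (4), the derivative at $a_c$ of block $t$ of level $l$ is $\partial_aM_l+\partial_\xi M_l\,\partial_a\xi^l_t$. By (R2), $\delta^{-l}\partial_a\xi^l_t(a_c)\to\chi u_t$. Lemma 1 bounds the norm of this derivative below by
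$$
\delta^lZ_l^{1/2}\big(c|u_t|-C-o(1)\big).
$$
Fix $t$ with $c|u_t|>C+1$. This block lies among the first $2^lt$ coordinates, which proves the lower bound for large $k$. The remaining $k$ are covered by $v_1=1/a_c$. ∎

In the chaotic region a general block depends on $a$ erratically. However, every $2^k$ steps the orbit returns close to its starting point and repeats the beginning of its trajectory. We retain only these stretches. For an integer $d$, $k\ge d$ and $n\ge2^k$, put $l=k-d$ and $B=\lfloor n/2^k\rfloor$, and define
$$
T_k=\frac1{BV_l}\sum_{s=0}^{B-1}\sum_{i=1}^{2^l}v_i\big(z_{2^ks+i}-m_i(a_c)\big).
$$

**Lemma 3.** *For a sufficiently large fixed $d$ and all $|a-a_c|\le r_k$,*
$$
|\mathbb E_aT_k-(a-a_c)|\le\frac{r_k}{100},\qquad\operatorname{Var}_aT_k\le\frac{C\beta^kr_k^2}n .\tag{5}
$$
*Consequently*
$$
\mathbb P_a\big(|T_k-(a-a_c)|>r_k/10\big)\le2\exp(-cn\beta^{-k}).\tag{6}
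$$

*Proof.* The retained stretches are the level-$l$ blocks with $t\equiv1\pmod{2^d}$. By Lemma 1(a,c), each differs from $M_l(a,1)$ by at most $CZ_l^{1/2}\alpha^{-2d}$. By Lemma 1(b),
$$
\big\|M_l(a,1)-M_l(a_c,1)-(a-a_c)(v_i)_{i\le2^l}\big\|\le CZ_l^{1/2}\delta^{2l}|a-a_c|^2 .\tag{7}
$$
The Cauchy–Schwarz inequality and Lemma 2 bound the bias by
$$
C\delta^{-l}\big(\alpha^{-2d}+\delta^{-2d}\big)=C\delta^{-k}\big((\delta/\alpha^2)^d+\delta^{-d}\big),
$$
with $C$ independent of $d$. Since $\delta<\alpha^2$, this is at most $r_k/100$ for large $d$. The variance is $\sigma^2/(BV_l)$, which satisfies (5) by Lemma 2. Finally $T_k$ is Gaussian, which gives (6). ∎

We say that $a$ lies in shell $k$ if $r_{k+1}<|a-a_c|\le r_k$. In that case $|a-a_c|>r_k/5$ and $|a-a_c|^{1/\kappa}\asymp\beta^{-k}$.

**Theorem 1 (Information scaling).** *Uniformly for $n\ge1$ and $a\in\mathcal A\setminus\{a_c\}$,*
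$$
J_n(a_c)\asymp n^\gamma,\qquad\mathcal D_n(a)\asymp\min\big\{n^\gamma|a-a_c|^2,\ n|a-a_c|^{1/\kappa}\big\}.
$$

*Proof.* The first statement follows from Lemma 2, because $\delta^{2k}Z_k=2^{k\gamma}$. For the second, let $a$ lie in shell $k\ge d$. The two terms of the minimum are comparable at $n=2^k$.

Suppose $n\ge2^k$. By Lemma 1, each level-$k$ block contributes at most $CZ_k$, so $\mathcal D_n(a)\le Cn\beta^{-k}$. Conversely, since $T_k$ is affine in the data,
$$
cr_k^2\le(\mathbb E_aT_k-\mathbb E_{a_c}T_k)^2\le\sigma^{-2}\operatorname{Var}(T_k)\,\mathcal D_n(a).
$$
Now (5) gives $\mathcal D_n(a)\ge cn\beta^{-k}$.

Suppose $n<2^k$. Lemma 1(b) at level $\lceil\log_2n\rceil$ gives the upper bound. For the lower bound, apply (7) with $l=\lfloor\log_2n\rfloor-d$. For large $d$, the remainder is at most half of the linear term, whose norm is given by Lemma 2. If $l<0$, use $m_1(a)=\log(a/4)$ instead.

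Finally suppose $|a-a_c|>r_d$. The parameter $a=x_{j+1}/(x_j(1-x_j))$ is a Lipschitz function of $(m_j,m_{j+1})$. Hence $\mathcal D_n(a)\asymp n$, as required. ∎

The Fisher information thus describes the likelihood only for $|a-a_c|\lesssim n^{-\log_2\delta}$. Throughout that zone $\mathcal D_n\to0$, so the parameters it concerns cannot be told apart. Away from $a_c$, the exponent $\kappa$ appears in the constant of the parametric rate.

**Corollary 1.** *Along the superstable parameters,*
$$
\lim_{n\to\infty}J_n(\bar a_k)/n\asymp(a_c-\bar a_k)^{1/\kappa-2}.
$$

*Proof.* The orbit passes through the critical point, so $m_j'(\bar a_k)$ has period $2^k$. Take $l=k-d'$ with $d'$ fixed and large. By Lemma 1 and (R2), each of the first $2^{d'}$ blocks of level $l$ has derivative of norm at most $C\delta^lZ_l^{1/2}$. By Lemmas 1(b) and 2, the first block attains this order. The limit is therefore of order $2^{-k}\delta^{2k}Z_k=(\delta^2/\beta)^k$, and (R3) concludes. ∎

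### 3.3 Detecting chaos

The logistic map has positive topological entropy exactly when $a>a_c$. To decide whether this holds, examine successively
$$
\tilde a_n-a_c,\quad T_d,\quad T_{d+1},\ \ldots,\ T_{\lfloor\log_2n\rfloor}.
$$
The first statistic raises an alarm if its absolute value exceeds $r_d/2$, and $T_k$ raises one if $|T_k|>r_k/10$. Report the sign of the first statistic to raise an alarm, and an arbitrary sign if none does.

**Theorem 2 (Cost of detecting chaos).** *For $a\in\mathcal A\setminus\{a_c\}$, this rule misses the sign of $a-a_c$ with probability at most*
$$
C\exp\big(-cn|a-a_c|^{1/\kappa}\big)+Cn^{-3}.
$$
*Conversely, if $a_c\pm\epsilon\in\mathcal A$, every rule errs at one of these two values with probability at least $\Phi(-C\sqrt{n\epsilon^{1/\kappa}})$, where $\Phi$ is the standard normal distribution function.*

*Proof.* By (2), we may assume $|\tilde a_n-a|\le r_d/2$. An alarm from the first statistic then has the right sign, and it is raised if $|a-a_c|>r_d$.

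Otherwise $a$ lies in some shell $k^*\ge d$. We may assume $n\ge\beta^{k^*}$, since the bound is trivial if not. By (6), outside an event of probability $C\exp(-cn\beta^{-k^*})$, we have $|T_k-(a-a_c)|\le r_k/10$ for all $d\le k\le k^*$. Any alarm among these statistics then has the right sign, and $T_{k^*}$ raises one.

For the converse, Theorem 1 shows that the two Gaussian mean vectors are within distance $C\sqrt{n\epsilon^{1/\kappa}}$. The bound follows from the Neyman–Pearson lemma. ∎

At any fixed error level below $1/2$, of order $\epsilon^{-1/\kappa}$ observations are therefore necessary and sufficient to classify all parameters at distance at least $\epsilon$ from $a_c$. In particular, no estimator has error $o(n^{-\kappa})$ uniformly on $|a-a_c|\le n^{-\kappa}$.

### 3.4 Posterior RMSE asymptotics

We can now answer the question of section 2.2.

**Theorem 3 (Critical convergence rate).** *Suppose $a^*=a_c$, or more generally $a^*=a_c+O(n^{-\kappa})$. Then*
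$$
\mathrm{RMSE}_n\asymp_{\mathbb P}n^{-\kappa}.
$$
*The posterior standard deviation has the same order. The posterior probabilities of $\{a<a_c\}$ and $\{a>a_c\}$ are both bounded away from zero in probability.*

*Proof.* Assume first $a^*=a_c$. Let $I$ be an interval of length $n^{-\kappa}$ contained in $\{|a-a_c|\le2n^{-\kappa}\}$. By Jensen's inequality,
$$
\log\Big(n^\kappa\int_IL_n\Big)\ge n^\kappa\int_I\log L_n .\tag{8}
$$
By (1) and Theorem 1, the right side is Gaussian with bounded mean and variance. So $n^\kappa\int_IL_n$ is bounded away from zero in probability.

For $A\ge1$, let $\mathcal E$ be the event that no alarm is raised by $\tilde a_n-a_c$ or by any $T_k$ with $\beta^k\le n/A$. By (2) and (6),
$$
\mathbb P_{a_c}(\mathcal E^c)\le Ce^{-cA}+Cn^{-3}.
$$
A change of measure gives, for every $a\in\mathcal A$,
$$
\mathbb E_{a_c}\big[1_{\mathcal E}L_n(a)\big]=\mathbb P_a(\mathcal E)\le C_A\exp\big(-cn|a-a_c|^{1/\kappa}\big)+Cn^{-3}.\tag{9}
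$$
Indeed, this follows from (6) in the shells with $k\ge d$ and $\beta^k\le n/A$, and from (2) when $|a-a_c|>r_d$. For the remaining $a$, the quantity $n|a-a_c|^{1/\kappa}$ is at most $CA$ and the bound is trivial.

Integrating (9) and taking $A$ large, we obtain
$$
\int L_n\pi_0=O_{\mathbb P}(n^{-\kappa}),\qquad\int(a-a_c)^2L_n\pi_0=O_{\mathbb P}(n^{-3\kappa}).
$$
Together with (8), this gives $\int L_n\pi_0\asymp_{\mathbb P}n^{-\kappa}$ and $\mathrm{RMSE}_n=O_{\mathbb P}(n^{-\kappa})$.

It also shows that $[a_c-2n^{-\kappa},a_c-n^{-\kappa}]$ and $[a_c,a_c+n^{-\kappa}]$ both have posterior mass bounded away from zero in probability. All the lower bounds follow.

If $a^*=a_c+O(n^{-\kappa})$, then $\mathbb E_{a_c}L_n(a^*)^2=\exp(\mathcal D_n(a^*)/\sigma^2)$ is bounded. By Cauchy–Schwarz, bounds in probability under $\mathbb P_{a_c}$ carry over to $\mathbb P_{a^*}$. ∎

The same exponent fixes the number of particles required by importance sampling.

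**Corollary 2.** *Let $a^*=a_c$, and draw $N=N_n$ particles independently from $\pi_0$. If $N/n^\kappa\to0$, every filter which only reweights and resamples these particles has $n^\kappa\,\mathrm{RMSE}\to\infty$ in probability. If $N/n^\kappa\to\infty$, sequential importance sampling estimates $\int\varphi_n\pi_n$ consistently for any uniformly bounded deterministic sequence of functions $\varphi_n$.*

*Proof.* Let $I_A=\{|a-a_c|\le An^{-\kappa}\}$. In the first case, for each $A$, no particle lies in $I_A$ with probability tending to one.

In the second case, $\mathbb E_{a_c}L_n^2\le C_A$ on $I_A$. The Monte Carlo error for $\int_{I_A}\varphi_nL_n\pi_0$ thus has variance at most $C_An^{-\kappa}/N=o(n^{-2\kappa})$. Given the data, the expected contribution of the other particles, relative to $\int L_n\pi_0$, is at most $C\pi_n(I_A^c)=A^{-2}O_{\mathbb P}(1)$. Apply this to $\varphi_n$ and to $1$, then let $A\to\infty$. ∎

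## 4 Limiting shape of the posterior

We now refine these orders of magnitude into a limit. Let $\psi_i^\tau$ be the two maps associated with $g_\tau$. For $w\in\{0,1\}^q$, put
$$
\Psi_w(\tau,\cdot)=\psi_{w_0}^{\tau/\delta^q}\circ\cdots\circ\psi_{w_{q-1}}^{\tau/\delta},
$$
and define
$$
Q_q(\tau,\xi;\tau',\xi')=\frac1{Z_q}\sum_{w\in\{0,1\}^q}h\big(\psi_w(1)\big)\big[\Psi_w(\tau,\xi)-\Psi_w(\tau',\xi')\big]^2 .
$$

**Lemma 4.** *Uniformly for small real $\tau,\tau'$ and $\xi,\xi'\in[-1,1]$, the functions $Q_q$ converge to a continuous limit $Q$, and for some constant $\zeta>0$,*
$$
Z_k^{-1}\big\|M_k(a_k(\tau),\xi)-M_k(a_k(\tau'),\xi')\big\|^2\longrightarrow\zeta\,Q(\tau,\xi;\tau',\xi').
$$

The proof is in Appendix B.

Let $\mathcal H$ be the set of real $\tau$ such that, for large $i$, the critical orbit of $g_{\tau/\delta^i}$ converges to a linearly attracting cycle. This open set is invariant under multiplication by $\delta$. It contains the periodic windows of the positive half-line and, by (R3), all but countably many negative numbers. For small $\tau,\tau'\in\mathcal H\cup\{0\}$, set
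$$
\Gamma(\tau,\tau')=\lim_{T\to\infty}\frac1T\sum_{t=1}^TQ\big(\tau,g_\tau^t(0);\tau',g_{\tau'}^t(0)\big).
$$
The limit exists because the orbits are asymptotically periodic for parameters in $\mathcal H$, while (3) makes $(g^t(0))$ a uniform limit of periodic sequences. The function $\Gamma$ is built from the unstable manifold of $g$ alone.

**Theorem 4 (Universal likelihood).** *The function $\Gamma$ extends to $(\mathcal H\cup\{0\})^2$ by*
$$
\Gamma(\delta\tau,\delta\tau')=\beta\,\Gamma(\tau,\tau').
$$
*There is a centered Gaussian process $W$ with $W(0)=0$ and $\mathbb E(W(\tau)-W(\tau'))^2=\Gamma(\tau,\tau')$.*

*Let $a^*=a_c$, and let $n,k\to\infty$ with $\zeta n/(\sigma^2\beta^k)\to s\in(0,\infty)$. Set $L_n=0$ outside $\mathcal A$. Then $\tau\mapsto L_n(a_k(\tau))$ converges in law in $L^1(\mathcal H)$ to*
$$
\Lambda_s(\tau)=\exp\Big\{\sqrt s\,W(\tau)-\frac s2\,\Gamma(\tau,0)\Big\}.
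$$
*In particular, the posterior of $\tau$ conditioned on $a<a_c$ converges in law, for the total variation distance, to the density proportional to $\Lambda_s$ on $(-\infty,0)$.*

*Proof.* For small $\tau\in\mathcal H\cup\{0\}$,
$$
\sup_{t\ge1}\big|\xi^k_t(a_k(\tau))-g_\tau^t(0)\big|\longrightarrow0.\tag{10}
$$
For $\tau\in\mathcal H$, this holds because the maps converge in $C^1$ and the cycle is linearly attracting. For $\tau=0$, it follows from (3), since the maps $\psi_{l,i}$ with $l\ge k$ are uniform contractions within $C\theta^k$ of $\psi_i$.

Sum Lemma 4 over the $\lfloor n/2^k\rfloor$ complete blocks, whose number tends to infinity. The incomplete block contributes $O(Z_k)\to0$. Using (10), we get
$$
\frac1{\sigma^2}\sum_{j=1}^n\big[m_j(a_k(\tau))-m_j(a_k(\tau'))\big]^2\longrightarrow s\,\Gamma(\tau,\tau').\tag{11}
$$
Since $a_k(\tau)=a_{k-i}(\tau/\delta^i)$, applying (11) at level $k-i$ proves the scaling relation. It also extends (11) to all of $\mathcal H\cup\{0\}$.

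By polarization, the covariance of the Gaussian process $\log L_n(a_k(\cdot))$ converges pointwise, which defines $W$. Its mean converges to $-s\Gamma(\cdot,0)/2$. On $\mathcal H_R=\mathcal H\cap[-R,R]$, both are bounded by Theorem 1. The means therefore converge in $L^2(\mathcal H_R)$. The covariance operators converge in Hilbert–Schmidt norm and their traces converge, so they converge in trace norm. Hence the log-likelihoods converge in law in $L^2(\mathcal H_R)$.

The second moments of $L_n$ are bounded on $\mathcal H_R$. Skorokhod's representation and uniform integrability then give convergence of the likelihoods in $L^1(\mathcal H_R)$. By (9), the integral over $|\tau|>R$ is small in probability as $R\to\infty$, uniformly for large $n$. This yields convergence in $L^1(\mathcal H)$. The last assertion follows from the continuity and positivity of $\pi_0$. ∎

The limit resembles the fractional Brownian likelihoods of models with a cusp [19], with Hurst index $1/(2\kappa)\approx0.76$. Here the singularity is created by the dynamics, although each $m_j$ is analytic in $a$.

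**Corollary 3 (No Gaussian approximation).** *Under $\mathbb P_{a_c}$, the total variation distance from $\pi_n$ to the set of all Gaussian laws is bounded away from zero in probability as $n\to\infty$.*

*Proof.* Every sequence of values of $n$ tending to infinity has a subsequence to which Theorem 4 applies, so we work along such a subsequence.

Choose $\tau_0,\ldots,\tau_q$ in distinct intervals of (R3), and coefficients $c_\ell$ with sum zero, not all zero. Let $2^i$ be the largest period with a nonzero coefficient. In the sequence $\sum_\ell c_\ell\,m(a_k(\tau_\ell))$, subtract block $t$ of level $k$ from block $t+2^{i-1}$. For large $t$ and $k$, (10) and Lemma 1(a) show that the shorter cycles contribute $o(Z_k^{1/2})$, whereas the longest contributes at least $cZ_k^{1/2}$. Summing over blocks gives
$$
\operatorname{Var}\sum_\ell c_\ell W(\tau_\ell)>0 .
$$

Since $q$ is arbitrary, the covariance of $W$ on $[-1,0]$ has infinite rank. Its law thus gives zero mass to every finite-dimensional affine subspace of $L^2[-1,0]$. In particular, $\log\Lambda_s$ is almost surely not a polynomial of degree at most two.

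An almost everywhere positive $L^1$ limit of exponentials of such polynomials is again of that form, as one sees by extracting an almost everywhere convergent subsequence. So $\Lambda_s$ is almost surely at positive $L^1[-1,0]$ distance from the cone of these exponentials. The rescaled posterior is $L_n(a_k(\cdot))(1+o(1))$ on $[-1,0]$, divided by a normalizing constant which is $\asymp_{\mathbb P}1$. The result follows from Theorem 4. ∎

## 5 Conclusions

At the onset of chaos, the exact posterior for the logistic parameter contracts at the rate $n^{-\kappa}$, with $\kappa\approx0.656$. This lies strictly between the parametric rate $n^{-1/2}$ and the Fisher width $n^{-\gamma/2}$, with $\gamma/2\approx1.03$. A filter converging at the rate $n^{-1/2}$ would therefore be suboptimal at $a_c$ by a power of $n$. Bandwidth rules derived for a Gaussian posterior also lose their asymptotic justification there.

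Two questions remain open. We have not identified the limit of the likelihood outside $\mathcal H$, where we only have the bounds of section 3. Nor have we analyzed the regularized filter itself at $a_c$. Its kernel perturbation acts as dynamical noise, and it would be interesting to know which bandwidths preserve the rate $n^{-\kappa}$.

## Appendix A: Block estimates

We prove Lemma 1, allowing complex $a$ with $|a-a_c|\le2r_k$.

By (R2) and the implicit function theorem, the maps $\psi_{l,i}$ with $l_0\le l<k$ are holomorphic on a fixed complex neighborhood of $[-1,1]$. There they satisfy
$$
|\psi_{l,i}-\psi_i|+|\psi_{l,i}'-\psi_i'|\le C(\theta^l+r\delta^{l-k}),\qquad|\partial_a\psi_{l,i}|\le C\delta^l .
$$
Increase $l_0$ and decrease $r$ so that $c\le|\psi_{l,i}'|\le\vartheta<1$.

Let $U$ be the $\rho$-neighborhood of $[-1,1]$. Choose $\rho$ so small that these bounds hold near $\overline U$, and that the coordinates of $M_{l_0}(a_c,\cdot)$ are holomorphic with nonzero derivative near $\overline U$. At $a=a_c$, the maps preserve $[-1,1]$ and hence send $U$ into its $\vartheta\rho$-neighborhood. After a further decrease of $r$, they preserve $U$ for all the parameters considered. The finitely many levels below $l_0$ only affect constants.

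Fix $w\in\{0,1\}^k$ and $\xi\in U$, and set
$$
p_l=\psi_{l,w_l}\circ\cdots\circ\psi_{k-1,w_{k-1}}(\xi),\qquad p_l^*=\psi_{w_l}\circ\cdots\circ\psi_{w_{k-1}}(1).
$$
Then $|p_l-p_l^*|\le\vartheta|p_{l+1}-p_{l+1}^*|+C(\theta^l+\delta^{l-k})$. Increasing $\theta<1$ if necessary, we obtain
$$
|p_l-p_l^*|\le C(\theta^l+\theta^{k-l}).\tag{12}
$$
These errors have a bounded sum over $l$, so the chain rule gives
$$
|\partial_\xi p_l|\asymp|\psi_{w_l\cdots w_{k-1}}'(1)|,\qquad|\partial_\xi M_{k,w}(a,\xi)|\asymp|\psi_w'(1)|.\tag{13}
$$

Since $\sum_w\psi_w'(1)^2=\mathcal L^k1(1)\asymp Z_k$, part (a) follows from the mean value theorem.

For part (c), the indices $t\equiv1\pmod{2^{k-l}}$ correspond in (3) to the word $1\cdots1$. The associated composition fixes $1$, and by (13) its derivative is of order $\psi_1'(1)^{k-l}=\alpha^{-2(k-l)}$.

For part (b), differentiate the composition with respect to $a$, one factor at a time. By (13), level $l$ contributes a vector of norm at most $C\delta^l(2^{k-l}Z_l)^{1/2}$. As $\delta>\sqrt\beta$,
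$$
\|\partial_aM_k\|\le C\,2^{k/2}\sum_{l\le k}\big(\delta/\sqrt\beta\big)^l\le C\delta^kZ_k^{1/2}.
$$
Cauchy's inequality on discs of radius $r_k$ bounds the second derivative. ∎

## Appendix B: Convergence of block distances

We prove Lemma 4. Let $H_l(\xi)=Z_l^{-1}\|\partial_\xi M_l(a_c,\xi)\|^2$. By (13) and Cauchy's inequality, the functions $\log|\partial_\xi M_{l,w}|$ are uniformly Lipschitz on $[-1,1]$. So the $H_l$ are uniformly Lipschitz, and bounded above and away from zero. The chain rule and (R2) give
$$
H_{l+1}=\tfrac\beta2\,\mathcal LH_l+O(\theta^l).
$$
The powers of $\frac\beta2\mathcal L$ are uniformly bounded, hence $H_{l+j}=(\frac\beta2\mathcal L)^jH_l+O(\theta^l)$ uniformly in $j$. Letting $j\to\infty$ and then $l\to\infty$ shows that $H_l\to\zeta h$ uniformly, for some $\zeta>0$.

Now write $k=l+q$. The vector $M_k(a,\xi)$ is the concatenation of the $2^q$ vectors $M_l(a,p_w)$, where $p_w$ is the image of $\xi$ under the last $q$ maps along the word $w$. Replace the first argument of $M_l$ by $a_c$. By Lemma 1(b), this changes the concatenated vector by at most
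$$
C\,2^{q/2}\delta^{-q}Z_l^{1/2}=C\big(\sqrt\beta/\delta\big)^qZ_k^{1/2}.
$$

Let $p_w$ and $p_w'$ correspond to $(a_k(\tau),\xi)$ and $(a_k(\tau'),\xi')$. By (12), both are within $C(\theta^l+\theta^q)$ of $\psi_w(1)$. Therefore
$$
\|M_l(a_c,p_w)-M_l(a_c,p_w')\|^2=Z_l\,H_l\big(\psi_w(1)\big)\,(p_w-p_w')^2\,\big(1+O(\theta^l+\theta^q)\big).
$$
For fixed $q$, (R2) gives $p_w\to\Psi_w(\tau,\xi)$ and $p_w'\to\Psi_w(\tau',\xi')$ uniformly as $k\to\infty$. It follows that
$$
Z_k^{-1/2}\big\|M_k(a_k(\tau),\xi)-M_k(a_k(\tau'),\xi')\big\|=\big(1+O(\theta^q)\big)\sqrt{\zeta Q_q}+O\big((\sqrt\beta/\delta)^q\big)+o(1),
$$
where the $O$ terms are uniform and $o(1)$ refers to $k\to\infty$ at fixed $q$.

The left side is bounded by Lemma 1 and does not depend on $q$. Hence $(Q_q)$ is uniformly Cauchy, and the left side converges uniformly to $\sqrt{\zeta Q}$. ∎
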